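# A ONE-OBSERVATION CRITERION FOR MODERATE DEVIATIONS AND LINNIK ZONES OF U-STATISTICS BEYOND THE LOGARITHMIC SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition is given for the moderate deviation principle of a real-valued U-statistic of arbitrary order and rank. No integrability of the kernel is assumed. The result covers every scale $b_n$ for which $b_n/n$ decreases to zero and $b_n^2/n$ is nondecreasing and at least of order $\log n$. The condition says that a single observation is too unlikely to produce the deviation. For non-degenerate square integrable kernels and $b_n=O(n^{1-\beta})$, $\beta>0$, it is also equivalent to Cramér's expansion of both tails in the zone $x=O(b_n/\sqrt n)$. For U-processes satisfying Eichelsbacher's blockwise conditions, it is the exact replacement for the tail condition on the envelope. The proofs rest on a new deviation inequality, obtained by ordering the observations by their conditional likelihood ratios and subsampling.

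*Key words and phrases.* Moderate deviations, U-statistics, U-processes, degenerate kernels, Ledoux's condition, Linnik zones, Cramér series.

## 1. Introduction

Let $X_0,X_1,\dots$ be independent with common law $\mu$ on a measurable space $(S,\mathcal S)$, and let $h:S^m\to\mathbb R$ be measurable and symmetric. Together with the U-statistic $U_n$ we consider the average $V_n$ in which one argument is frozen:

$$U_n(h)=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}),$$

$$V_n(h)=\binom n{m-1}^{-1}\sum_{1\le i_2<\dots<i_m\le n}h(X_0,X_{i_2},\dots,X_{i_m}).$$

For integrable $h$ put $h_j(x_1,\dots,x_j)=(\delta_{x_1}-\mu)\otimes\dots\otimes(\delta_{x_j}-\mu)\otimes\mu^{\otimes(m-j)}h$. These kernels are canonical, that is, centered in each variable, and Hoeffding's decomposition reads

$$U_n(h)=\sum_{j=0}^m\binom mj U_n(h_j).\tag{1.1}$$

The kernel has *rank at least* $r$ if $h_0=\dots=h_{r-1}=0$.

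For a positive sequence $\{b_n\}$ write $\varepsilon_n=b_n/n$ and $p_n=b_n^2/n$. We assume throughout that

$$\varepsilon_n\downarrow0,\qquad p_n\text{ is nondecreasing},\qquad \liminf_{n\to\infty}\frac{p_n}{\log n}>0.\tag{1.2}$$

Random variables $Z_n$ satisfy the large deviation principle (LDP) with speed $1/p_n$ and rate function $I$ if $\liminf p_n^{-1}\log\mathbb P(Z_n\in O)\ge-\inf_OI$ for open $O$ and $\limsup p_n^{-1}\log\mathbb P(Z_n\in F)\le-\inf_FI$ for closed $F$. The rate function is good if its level sets are compact. The moderate deviation principle (MDP) of rank $r$ is this LDP for $U_n(h)/\varepsilon_n^r$. We call $\{Z_n\}$ *negligible* if

$$\lim_{n\to\infty}\frac1{p_n}\log\mathbb P(|Z_n|>\delta)=-\infty\quad\text{for all }\delta>0.\tag{1.3}$$

For $m=1$ the integrability needed for moderate deviations is known exactly. On the scales (1.2), a centered $h$ satisfies the MDP if and only if $h(X_0)/b_n$ is negligible; see Ledoux (1992) and Eichelsbacher and Löwe (2003). The related question of the zones in which the normal approximation, or its correction by the Cramér series, has vanishing relative error goes back to Linnik; see Ibragimov and Linnik (1971).

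For $m\ge2$ there are necessary and sufficient conditions for the strong law (Latała and Zinn 2000). In the canonical case there are also such conditions for weak convergence (Giné and Zinn 1994) and for the bounded law of the iterated logarithm (Giné, Kwapień, Latała and Zinn 2001; Adamczak and Latała 2008). For moderate deviations we know only of sufficient conditions.

Eichelsbacher (1998), whose paper is our starting point, extended the work of Wu (1994) to U-processes. He wrote them as averages of sums over independent blocks and imposed Ledoux's condition on the envelope. Eichelsbacher and Schmock (2003) found the rate function for every rank under exponential moment conditions, which for $m=2$, $r=1$ concern $|h_1|$ and $h_2^2$. Döring and Eichelsbacher (2013) assume growth bounds on the moments of $h$. Their Remark 3.2 compares these hypotheses and points out the exact condition for the linear term. Further sufficient conditions follow from the inequalities of Giné, Latała and Zinn (2000) and Adamczak (2006). Relative errors have been studied under moment conditions on $h$ by Malevich and Abdalimov (1979), Aleškevičienė (1990) and Borovskikh and Weber (2003), among others.

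No condition on the law of $h(X_1,\dots,X_m)$ can be exact: Section 4 exhibits two kernels with the same law and different ranges of moderate deviations. We show that the exact condition is the following one.

**Condition 1.4** $(L_r)$. *The sequence $V_n(h)/(n\varepsilon_n^r)$ is negligible.*

The variable $\binom n{m-1}V_n$ is the change in the unnormalized U-statistic when one observation is added. So $(L_r)$ says that this change is superexponentially unlikely to reach the size $n^m\varepsilon_n^r$ of the deviation. For $m=1$ it is Ledoux's condition. For $m\ge2$ a deviation can also come from a large cluster of unusual observations, none of which has much influence alone. The point of the proof is that, if such clusters matter, then single observations already matter at a smaller sample size.

Section 2 makes this precise in a non-asymptotic inequality. Section 3 contains the main results, all on the scales (1.2):

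- The MDP of rank $r$ holds if and only if $h$ satisfies $(L_r)$ and has rank at least $r$ (Theorem 3.2).
- For centered non-degenerate kernels in $L_2$ and $\varepsilon_n=O(n^{-\beta})$, Condition $(L_1)$ is equivalent to Cramér's expansion of both tails (Theorem 3.11). Thus the logarithmic asymptotics imply the exact ones.
- For totally bounded classes satisfying the blockwise condition of Eichelsbacher (1998), the uniform version of $(L_1)$ is equivalent to the MDP for the U-process (Theorem 3.16).

In Section 4 the condition is reduced to a one-dimensional integral test when $m=2$, and is evaluated for singular kernels. We have no such closed form for $m\ge3$, and we make no claim of necessity outside (1.2).

## 2. A deviation inequality via subsampling

In this section $h$ is either one kernel or a countable family of kernels. In the second case $|\cdot|$ denotes the supremum over the family. We write $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$ and $[n]=\{1,\dots,n\}$. The letter $C$ denotes constants depending only on $m$.

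For $q>0$ we use the mean of $|Z|$ over its upper tail of mass $e^{-q}$:

$$[Z]_q=\sup\{\mathbb E|Z|\varphi:\ 0\le\varphi\le e^q,\ \mathbb E\varphi=1\}=\min_{t\ge0}\{t+e^q\,\mathbb E(|Z|-t)_+\}.\tag{2.1}$$

This norm depends only on the law of $|Z|$, increases with $q$, and is not increased by conditional expectations. The two expressions give

$$\mathbb P(|Z|>t)\le e^{-q},\qquad \mathbb E(|Z|-t)_+\le e^{-q}t\qquad\text{for }t\ge[Z]_q,\tag{2.2}$$

$$[Z]_q\le e^{q/s}\|Z\|_s,\qquad [Z]_q\le t+e^q\|Z\|_2\,\mathbb P(|Z|>t)^{1/2}\qquad(s\ge1,\ t\ge0).\tag{2.3}$$

If $\|Z_n\|_2$ grows at most polynomially, it follows from (1.2) that

$$\{Z_n\}\text{ is negligible}\iff[Z_n]_{Kp_n}\to0\text{ for every }K>0.\tag{2.4}$$

**Theorem 2.5** (Reduction to one observation). *Let $\|h\|_2<\infty$, $1\le p\le n/m$ and $N=\lceil n/p\rceil$. Put*

$$\Gamma(h)=\|U_N(h)\|_2,\qquad\Delta(h)=\max_{q\in\mathbb N,\ 1\le q\le100p}\frac{[V_{Nq}(h)]_{q+\log N}}{Nq}.$$

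*Then $\mathbb P\big(|U_n(h)|>C(\Gamma(h)+\Delta(h))\big)\le e^{-p}$.*

For $m=1$, (2.3) bounds $n\Delta$ by $e\max_q(p/q)N^{1/q}\|h\|_q$, an expression familiar from Latała's (1997) formula for moments of i.i.d. sums. Conditioning on the rare event and using the chain rule for entropy is borrowed from Marton (1996).

For a finite index set $I$ let $\Sigma(I)$ be the sum of $h(X_J)$ over the $m$-element subsets $J$ of $I$. For $i\notin I$ let $D(i,I)=\Sigma(I\cup\{i\})-\Sigma(I)$. Put $\Sigma_k=\Sigma([k])$ and $D_k=D(0,[k])$.

**Lemma 2.6.**

(a) *The norms $\|U_k\|_2$, $[U_k]_q$ and $[V_k]_q$ are nonincreasing in $k\ge m$.*

(b) *If $0\le k\le l$ and $l\ge m$, then $\|\Sigma_k\|_2\le Cl^m\|U_l\|_2$ and $[D_k]_q\le Cl^{m-1}[V_l]_q$.*

(c) *If $\mathbb P(|V_n|>n)$ or $\mathbb P(|U_n|>n)$ is $O(n^{-a})$ for every $a$, then $|h|$ has moments of all orders. In particular this holds under $(L_r)$.*

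*Proof.* For $l\ge k$, $U_l$ is an average of variables distributed as $U_k$, and likewise for $V$. This gives (a).

Take disjoint sets $I,B_1,\dots,B_{m+1}$ with $|I|=k$ and $|B_j|=l$. Every $m$-element set misses some $B_j$, so

$$\sum_{J\subset[m+1]}(-1)^{|J|}\,\Sigma\Big(I\cup\bigcup_{j\in J}B_j\Big)=0.$$

Thus $\Sigma_k$ is a signed sum of $2^{m+1}-1$ variables distributed as $\Sigma_{l'}$ with $l\le l'\le(m+2)l$. The same holds for $D_k$, and (b) follows from (a). Taking $k=m$ for $\Sigma$, or $k=m-1$ for $D$, the hypothesis of (c) gives $\mathbb P(|h|>Cl^{m+1})=O(l^{-a})$ for every $a$. □

*Proof of Theorem* 2.5: Let $A\in\sigma(X_1,\dots,X_n)$ satisfy $\mathbb P(A)\ge e^{-p}$, and let $Q=\mathbb P(\cdot\,|A)$. We shall find an event $G$ with $Q(G)\ge3/4$ and

$$\mathbb E_Q1_G|\Sigma_n|\le C(\Gamma+\Delta)(pN)^m.$$

Since $n\le pN\le2n$, this is impossible for $A=\{|U_n|>C'(\Gamma+\Delta)\}$ with $C'$ large enough, which proves the theorem.

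*Likelihood ratios:* Let $M_i=\mathbb P(A|X_1,\dots,X_i)/\mathbb P(A)$ and $f_i=M_i/M_{i-1}$, with $f_i=1$ if $M_{i-1}=0$. Put $\ell_i=\log f_i$ and $\ell(I)=\sum_{i\in I}\ell_i$. Almost surely under $Q$, the $\ell_i$ are finite and $\ell([n])\le p$. For fixed $I\subset[n]$ and $\varphi\ge0$,

$$\mathbb E_Q\,\varphi(X_I)e^{-\ell(I)}\le\mathbb E\,\varphi(X_I)\prod_{i\notin I}f_i=\mathbb E\,\varphi(X_I).\tag{2.7}$$

Indeed, under the probability density $\prod_{i\notin I}f_i$, each $X_i$ with $i\in I$ has conditional law $\mu$ given its predecessors.

Let $B=\sum_i\min(\ell_i^2,|\ell_i|)$. We have $\min(x^2,|x|)\le3(x+e^{-x}-1)$ and $\mathbb E_Qe^{-\ell_i}\le1$, so $\mathbb E_QB\le3p$. Take $G=\{B\le12p\}$. Call $i$ *heavy* if $\ell_i>1$, and *light* otherwise. On $G$ the sum of $\ell_i$ over the heavy indices, and hence their number, is at most $12p$.

*Subsampling:* For $1\le q\le24p$ and $I\subset L\subset[n]$ put

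$$\theta_q=\frac q{48p},\qquad\rho^q_L(I)=\theta_q^{|I|}(1-\theta_q)^{|L\setminus I|}.$$

Suppose that $L$ contains all light indices and that $\ell_j\le q$ for $j\in L$. Then on $G$

$$\rho_L^q(I)\le e^q\rho^q_{[n]}(I),\qquad\sum_{I\subset L}\rho_L^q(I)e^{\ell(I)/q}\le2,\qquad\sum_{I\subset L}\rho^q_L(I)e^{|I|/(Nq)}\le2.\tag{2.8}$$

The first bound follows from $(1-\theta_q)^{-12p}\le e^{q}$. For the second, note that $\ell(L)\le p$, because only positive terms are omitted, and that $e^x-1\le x+\min(x^2,|x|)$ for $x\le1$. The sum is therefore at most

$$\exp\Big(\theta_q\sum_{j\in L}(e^{\ell_j/q}-1)\Big)\le\exp\big(\theta_q(p+B)/q\big)\le e^{13/48}.$$

The third sum is at most $\exp(2\theta_qn/(Nq))\le2$, for every $L\subset[n]$.

Order the indices by increasing $\ell_i$, breaking ties by the natural order. Let $L_0$ be the set of light indices, and for heavy $i$ let $L_i$ be the set of indices preceding $i$. Then

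$$\Sigma_n=\Sigma(L_0)+\sum_{i\text{ heavy}}D(i,L_i).$$

*The light indices:* We have $\Sigma(L_0)=\theta_1^{-m}\sum_I\rho^1_{L_0}(I)\Sigma(I)$. By the Cauchy–Schwarz inequality and (2.8), on $G$

$$|\Sigma(L_0)|^2\le2e\,\theta_1^{-2m}\sum_{I\subset[n]}\rho^1_{[n]}(I)\,|\Sigma(I)|^2e^{-\ell(I)}.$$

Lemma 2.6 gives $\|\Sigma_k\|_2\le C(k+N)^m\Gamma$ for all $k$. By (2.7) and the third bound in (2.8), $\mathbb E_Q1_G|\Sigma(L_0)|\le C\Gamma(pN)^m$.

*The heavy indices:* We work on $G$. For heavy $i$ let $q$ be the power of two with $q/2<\ell_i\le q$. For $I\subset L_i$ let $w=w(i,I)$ be the least power of two with

$$w\ge\max\big\{q,\ |I|/N,\ \min(\ell(I\cup\{i\}),p)\big\}.$$

Then $q\le w\le24p$. By Lemma 2.6(b) with $l=4Nw$, the number $t_w=C\Delta(Nw)^m$ dominates $[D_k]_{4w+\log N}$ for all $k\le Nw$. Since $D(i,L_i)=\theta_q^{1-m}\sum_I\rho^q_{L_i}(I)D(i,I)$,

$$|D(i,L_i)|\le\theta_q^{1-m}\sum_I\rho^q_{L_i}(I)\,t_w+\theta_q^{1-m}\sum_I\rho^q_{L_i}(I)\,\big(|D(i,I)|-t_w\big)_+.\tag{2.9}$$

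We have $w/q\le2\big(1+|I|/(Nq)+\ell(I)_+/q\big)$, so (2.8) gives $\sum_I\rho^q_{L_i}(I)w^m\le Cq^m$. The first term in (2.9) is thus at most $C\Delta(pN)^m\ell_i/p$. Its sum over the heavy indices is at most $C\Delta(pN)^m$.

By the first bound in (2.8), the sum of the second terms is at most

$$(48p)^{m-1}\sum_{q\le w}\ \sum_{i=1}^n\ \sum_{I\not\ni i,\ |I|\le Nw}e^q\rho^q_{[n]}(I)\,\big(|D(i,I)|-t_w\big)_+1_{\{\min(\ell(I\cup\{i\}),p)\le w\}},$$

where $q$ and $w$ now run over the powers of two up to $24p$. All ranges of summation are deterministic. Use (2.7) if $w<p$, and $dQ/d\mathbb P\le e^p$ if $w\ge p$. In both cases the $Q$-expectation of the product of the last two factors is at most

$$e^w\,\mathbb E(|D_{|I|}|-t_w)_+\le e^{-3w}t_w/N,$$

by (2.2). The expectation of the whole sum is at most $Cp^{m}\sum_{q\le w}e^{-2w}t_w\le C\Delta(pN)^m$. □

## 3. Moderate deviations and Linnik zones

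### 3.1. The case of a single kernel

For real $h\in L_2(\mu^{\otimes m})$ and $g\in L_2(\mu)$ let $\Psi(g)=\binom mr\int h_r\,g^{\otimes r}d\mu^{\otimes r}$, and define

$$I_r(x)=\inf\{\tfrac12\|g\|_2^2:\ \Psi(g)=x\}.\tag{3.1}$$

By homogeneity, $I_r(x)=\frac12(|x|/\lambda_\pm)^{2/r}$ for $\pm x>0$, where $\lambda_\pm=\sup_{\|g\|_2\le1}\pm\Psi(g)\in[0,\infty)$.

**Theorem 3.2** (Moderate deviations for U-statistics of any order and rank). *Assume (1.2). Let $h:S^m\to\mathbb R$ be measurable and symmetric, and let $1\le r\le m$. The following are equivalent.*

(a) *$h$ satisfies $(L_r)$, hence is integrable, and has rank at least $r$.*

(b) *$h\in L_2$, and $U_n(h)/\varepsilon_n^r$ satisfies the LDP with speed $1/p_n$ and good rate function $I_r$.*

(c) *There is $c>0$ such that, for all large $x$,*
$$\limsup_{n\to\infty}\frac1{p_n}\log\mathbb P(|U_n(h)|>x\varepsilon_n^r)\le-cx^{2/r}.$$

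*Under (a), statement (b) also holds on every scale $b_n'\le b_n$ with $b'_n/\sqrt n\to\infty$.*

We use the standard moment bounds for a real canonical kernel $g$ of order $j\le m$ and $s\ge2$:

$$\|U_k(g)\|_s\le C(s/k)^{j/2}\|g\|_s,\qquad\|V_k(g)\|_s\le C(s/k)^{(j-1)/2}\|g\|_s.\tag{3.3}$$

The first follows from randomization and hypercontractivity (de la Peña and Giné 1999, Chapter 3). The second is the first applied conditionally on $X_0$.

For $r\ge2$ the monotonicity in Lemma 2.6(a) is too weak. The next two lemmas improve it by a square root in each canonical variable.

**Lemma 3.4.** *Let $T_k$ be the partial sums of i.i.d. symmetric real variables $Z_i$. For integers $1\le u\le k\le l$ and $t\ge0$,*

$$\mathbb P\big(|T_l|>9t\sqrt{l/k}\big)\le e^{-u}+4le^{2u}\,\mathbb P(|T_k|>t).$$

*Proof.* Let $\alpha=\mathbb P(|T_k|>t)$. We may assume $t>0$ and $4\alpha\le e^{-2u}$. Let $T'_k$ be the partial sums of $Z_i'=Z_i1_{\{|Z_i|\le t\}}$. By symmetry $\mathbb P(|T_k'|>t)\le2\alpha$, and Lévy's inequality gives $\mathbb P(\max_{i\le k}|T_i'|>t)\le4\alpha$.

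As in Hoffmann-Jørgensen's inequality, restart the truncated walk whenever it has moved by more than $t$. It has then moved by at most $2t$. This gives the second of the bounds

$$\mathbb P(|Z_1|>t)\le2\alpha,\qquad\mathbb P(|T'_k|>2vt)\le(4\alpha)^v\quad(v=1,2,\dots),\tag{3.5}$$

and the first follows from symmetry. Hence $\mathbb E|T'_k/2t|^{2u}\le1+\sum_{v\ge1}((v+1)e^{-v})^{2u}\le2$, and $\|T_k'\|_{2u}\le3t$.

The moment $\mathbb E|T_l'|^{2u}$ is a sum of nonnegative terms indexed by the partitions of $[2u]$ into $b\le u$ blocks of even size. Each term depends on $l$ only through the factor $l(l-1)\cdots(l-b+1)$. As $k(k-1)\cdots(k-b+1)\ge(k/e)^b$, we get $\mathbb E|T_l'|^{2u}\le(el/k)^u(3t)^{2u}$. By Markov's inequality and (3.5), the probability to be estimated is at most $(e/9)^u+2l\alpha$. □

**Lemma 3.6.** *There is $C$ such that, for real $h\in L_2$, $1\le j\le m$, $q\ge\max(2,\log l)$ and $Cq\le k\le l$,*

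$$[V_l(h_j)]_q\le C(k/l)^{(j-1)/2}[V_k(h)]_{Cq}+Cl^{-(j-1)/2}\|h\|_2.$$

*Proof.* Take independent copies $\{X_i^2\},\dots,\{X_i^m\}$ of the sample. For a kernel $g$ of order $j$ let

$$\hat D_k(g)=\sum_{i_2,\dots,i_j\le k}g(X_0,X^2_{i_2},\dots,X^j_{i_j}).$$

By inclusion and exclusion, $\hat D_k(h)$ is a signed sum of the variables $D(0,\cdot)$ formed from unions of these $m-1$ samples. Let $E_1$ integrate out $X_0$, and let $E_i$ integrate out the $i$th sample. Then

$$k^{m-j}\hat D_k(h_j)=(1-E_1)\cdots(1-E_j)E_{j+1}\cdots E_m\hat D_k(h).$$

Lemma 2.6 now gives $[\hat D_k(h_j)]_s\le Ck^{j-1}[V_k(h)]_s$ for every $s$. This settles $j=1$.

For $j\ge2$ color $[l]$ uniformly at random with $j-1$ colors. Then $D_l(h_j)$ is a constant times the average, over the colorings, of the sum over those $(j-1)$-element sets that contain every color. As $h_j$ is canonical, each such sum has the law of a conditional expectation of $\hat D_l(h_j)$. Hence $[D_l(h_j)]_q\le C[\hat D_l(h_j)]_q$.

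Let $\tilde D(k_2,\dots,k_j)$ be the decoupled sum for $h_j$ with sample sizes $k_2,\dots,k_j$, and with each term multiplied by independent signs $\xi^2_{i_2}\cdots\xi^j_{i_j}$. By symmetrization in one sample at a time, inserting the signs changes each norm $[\cdot]_s$ by a factor of at most $2^{j-1}$ in either direction.

We raise the sample sizes from $k$ to $l$ one at a time, applying Lemma 3.4 conditionally on everything else. Let $u$ be an integer with $q\le u\le k/2$, so that $4l\le e^{2u}$. Suppose that level $t$ is exceeded with probability at most $e^{-8u}$ before a step. By the lemma with $2u$ in place of $u$, level $9t\sqrt{l/k}$ is exceeded after the step with probability at most $2e^{-2u}\le e^{-u}$.

Starting from $t=[\tilde D(k,\dots,k)]_{8^{j-1}\lceil2q\rceil}$, we obtain

$$\mathbb P\big(|\tilde D(l,\dots,l)|>(9\sqrt{l/k})^{j-1}t\big)\le e^{-2q}.$$

Since $\|\tilde D(l,\dots,l)\|_2\le l^{(j-1)/2}\|h\|_2$, the second bound in (2.3) finishes the proof. □

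**Lemma 3.7.** *Fix $K\ge1$. The following hold as $n\to\infty$, uniformly in $1\le p\le Kp_n$.*

(a) *If a real kernel $h$ satisfies $(L_r)$, then $\Delta(h_j)=o(N^{-r/2})$ for $r\le j\le m$.*

(b) *If a countable family $h$ satisfies $(L_1)$ in the supremum norm, then $\Delta(h)=o(N^{-1/2})$.*

*Proof.* All moments of $|h|$ are finite, and $N\ge1/(K\varepsilon_n^2)\to\infty$. Let $q\le100p$ and $l=Nq$. We prove (a) first.

If $q\le\log N$, then (2.3) and (3.3) give

$$[V_l(h_j)]_{q+\log N}\le N^{1/4}\|V_l(h_j)\|_8=O(N^{3/4-r/2})=o(lN^{-r/2}).$$

If $q>\log N$, let $k$ be the largest integer with $k\le\min(n,l)$ and $p_k\le q$. Then

$$k\to\infty\text{ uniformly},\qquad q/(100K)\le p_k\le q.\tag{3.8}$$

The first assertion holds because $q\to\infty$ uniformly. The lower bound on $p_k$ is clear if $k=n$. If $k=l<n$, then $p_k\ge p_nk/n\ge q/K$, since $p_k/k$ is nonincreasing. Otherwise $p_k\ge p_{k+1}/2>q/2$.

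By (3.8), $(L_r)$ and (2.4), we have $q=o(k)$ and $[V_k(h)]_{2Cq}=o(k\varepsilon_k^r)=o(k^{1-r/2}q^{r/2})$. As $\log l\le q+\log N\le2q$, Lemma 3.6 yields

$$[V_l(h_j)]_{2q}=o\big(k^{1/2}l^{(1-r)/2}q^{r/2}\big)+O\big(l^{(1-r)/2}\big)=o(lN^{-r/2}).$$

For (b), use $\|V_l(h)\|_8\le\|h\|_8$ in the first case and $[V_l(h)]_{2q}\le[V_k(h)]_{2q}=o(\sqrt{kq})$ in the second. □

We also use exponential approximation in the following form (Dembo and Zeitouni 1998, Theorem 4.2.16 and the proof of Theorem 4.2.23). Suppose that each sequence $\{Z_n^k\}_n$ satisfies the LDP with the rate function (3.1) defined by a map $\Psi_k$ which is weakly continuous on balls. Suppose that $\Psi_k\to\Psi$ uniformly on balls, and that
$$\lim_{k\to\infty}\limsup_{n\to\infty}p_n^{-1}\log\mathbb P(|Z_n-Z_n^k|>\delta)=-\infty\quad\text{for all }\delta>0.$$
Then $\{Z_n\}$ satisfies the LDP with the good rate function defined by $\Psi$.

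*Proof of Theorem* 3.2: That (b) implies (c) is clear from the form of $I_r$.

*Simple kernels:* For a finite measurable partition $\mathcal P$ of $S$, let $h^{\mathcal P}$ be the conditional expectation of $h$ given the cells of all its arguments. This operation commutes with $h\mapsto h_j$. Moreover $U_n(h^{\mathcal P})$ and $V_n(h^{\mathcal P})$ are conditional expectations of $U_n(h)$ and $V_n(h)$.

Let $\zeta_n$ be the restriction of $n^{-1}\sum_{i=1}^n\delta_{X_i}-\mu$ to $\mathcal P$. By the MDP for bounded random vectors, $\zeta_n/\varepsilon_n$ satisfies the LDP with rate $\frac12\|d\zeta/d\mu\|_2^2$ on signed measures of total mass zero. Inclusion and exclusion over coinciding indices gives

$$\frac{j!}{n^j}\binom njU_n(h_j^{\mathcal P})=\int h_j^{\mathcal P}d\zeta_n^{\otimes j}+O\Big(\sum_{0\le s\le j-2}n^{-(j-s)/2}|\zeta_n|^s\Big).$$

Here we used that a partition of $[j]$ with $s$ singletons has at most $(j+s)/2$ blocks, and that each singleton can be integrated against $\zeta_n$. By (1.1) and the contraction principle, (b) holds for $h^{\mathcal P}$ whenever $h$ has rank at least $r$. This is true on every scale between $\sqrt n$ and $n$.

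*Proof that (a) implies (b):* Apply Theorem 2.5 to $h_r,\dots,h_m$. By (3.3) and Lemma 3.7(a), uniformly in $1\le p\le Kp_n$,

$$\mathbb P\Big(|U_n(h)|>\big(C\|h\|_2+o(1)\big)(p/n)^{r/2}\Big)\le me^{-p}.\tag{3.9}$$

By (2.4), the kernel $h-h^{\mathcal P}$ also satisfies (a). Applying (3.9) to it with $p=Kp_n$, we get

$$\limsup_{n\to\infty}\frac1{p_n}\log\mathbb P\big(|U_n(h-h^{\mathcal P})|>\delta\varepsilon_n^r\big)\le-K\quad\text{if }CK^{r/2}\|h-h^{\mathcal P}\|_2<\delta.$$

There are finite partitions along which $h^{\mathcal P}\to h$ in $L_2$, so exponential approximation gives (b). For a smaller scale $b_n'$ take $p=Kb_n'^2/n$ in (3.9).

*Proof that (c) implies (a):* By Lemma 2.6(c), $h$ has all moments. Apply (c) with $x$ a large fixed multiple of $K^{r/2}$, and use (2.3) and (1.2). This gives a constant $C_0$ such that, for each $K\ge1$ and all large $n$,

$$[U_n(h)]_{Kp_n}\le C_0K^{r/2}\varepsilon_n^r.$$

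In particular $h_0=0$.

Suppose that the first nonzero projection is $h_j$ with $j<r$, and choose $\mathcal P$ with $h_j^{\mathcal P}\ne0$. A nonzero symmetric multilinear form does not vanish on the diagonal. The MDP of rank $j$ for $h^{\mathcal P}$ therefore gives $\mathbb P(|U_n(h^{\mathcal P})|>x\varepsilon_n^j)>e^{-p_n}$ for some $x>0$ and all large $n$. Then
$$x\varepsilon_n^j\le[U_n(h^{\mathcal P})]_{p_n}\le[U_n(h)]_{p_n}\le C_0\varepsilon_n^r,$$
a contradiction. So $h$ has rank at least $r$.

As $D_k$ has the law of $\Sigma_{k+1}-\Sigma_k$, we have $[V_k]_q\le Ck[U_k]_q$. Hence there is $C_1$ such that, for every $K'$ and all large $k$,

$$[V_k(h)]_q\le C_1k^{1-r/2}q^{r/2}\qquad(p_k\le q\le K'p_k).\tag{3.10}$$

The constant $C_1$ does not depend on $K'$. Fix $0<a<1$ and a large $K$. Apply Lemma 3.6 with $l=n$, $k=\lceil an\rceil$ and $q=Kp_n$. Since $ap_n\le p_k\le p_n$, (3.10) gives, for $j\ge r$,

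$$\limsup_{n\to\infty}\frac{[V_n(h_j)]_{Kp_n}}{n\varepsilon_n^r}\le CC_1K^{r/2}\sqrt a.$$

Letting $a\to0$ shows that $V_n(h_j)/(n\varepsilon_n^r)$ is negligible. By (2.4) so is $U_n(h_j)/(n\varepsilon_n^r)$, because $U_n(h_j)$ is an average of variables distributed as $V_{n-1}(h_j)$. Now $(L_r)$ follows from

$$V_n(h)=\sum_{j=r}^m\Big\{\binom{m-1}{j-1}V_n(h_j)+\binom{m-1}jU_n(h_j)\Big\}.\qquad\square$$

### 3.2. Exact asymptotics

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.11** (Linnik zones for U-statistics). *Assume (1.2) and $\varepsilon_n=O(n^{-\beta})$ for some $\beta>0$. Let $h\in L_2$ be real and centered, with $\sigma=m\|h_1\|_2>0$. Then $(L_1)$ holds if and only if there is a polynomial $\Lambda$ such that, for both signs and every $K$, uniformly in $0\le x\le Kb_n/\sqrt n$,*

$$\mathbb P\big(\pm\sqrt n\,U_n(h)>\sigma x\big)=(1-\Phi(x))\exp\Big(\pm\frac{x^3}{\sqrt n}\Lambda\Big(\pm\frac x{\sqrt n}\Big)\Big)(1+o(1)).$$

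*In particular, if $b_n=o(n^{2/3})$, then $(L_1)$ is necessary and sufficient for both tails to be asymptotically normal in all these zones.*

*Proof.* The expansion implies (c) of Theorem 3.2 with $r=1$, and hence $(L_1)$. Conversely, assume $(L_1)$ and normalize $\sigma=1$. We use Cramér's change of measure and control the nonlinear remainder by Theorem 2.5.

*The Cramér series:* Since $h$ has all moments,
$$\mathcal Tf(x)=m\int h(x,\cdot)f^{\otimes(m-1)}d\mu^{\otimes(m-1)}$$
is a continuous polynomial map on the algebra $\bigcap_{s<\infty}L_s(\mu)$. The equations $u=\lambda\mathcal Tf$ and $f=e^u/\mu(e^u)$ determine, recursively, a formal series $u=\sum_{k\ge1}\lambda^ku_k$ with coefficients in this algebra and $u_1=mh_1$. Define the formal series

$$\vartheta(\lambda)=\int hf^{\otimes m}d\mu^{\otimes m}=\lambda+\cdots,\qquad J(\lambda)=\mu(uf)-\log\mu(e^u)=\lambda^2/2+\cdots.$$

Fix an integer $M\ge\max(3,2/\beta)$. Let $y^2/2-y^3\Lambda(y)$ be the truncation of $J(\vartheta^{-1}(y))$ at degree $M$. Replacing $h$ by $-h$ replaces $y$ by $-y$, so it suffices to treat the upper tail. The central limit theorem covers $x\le1$. All estimates below are uniform in $1\le x\le K\sqrt{p_n}$.

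*The change of measure:* Let $y=x/\sqrt n$, and let $\lambda$ be the truncation of $\vartheta^{-1}(y)$ at degree $M$. Then $\lambda\sim y$, $\lambda=O(\varepsilon_n)$ and $\lambda^M=O(n^{-2})$. Put

$$v=1_{\{\max_{k\le M}|u_k|\le\lambda^{-1/2}\}}\sum_{k=1}^M\lambda^ku_k,\qquad f_\nu=\frac{e^v}{\mu(e^v)},\qquad d\nu=f_\nu\,d\mu.$$

Here $|v|\le2\lambda^{1/2}$, and the discarded set has measure $O(\lambda^a)$ for every $a$. By Taylor's formula, $v$ and $f_\nu$ agree with the formal series up to $O(\lambda^{M+1})$ in every $L_s$. With $J_\nu=\nu(\log f_\nu)$, it follows that

$$\|\lambda\mathcal Tf_\nu-v\|_s+|\nu^{\otimes m}h-y|+|J_\nu-y^2/2+y^3\Lambda(y)|=O(\lambda^{M+1}).\tag{3.12}$$

Let $W=\sum_{i=1}^n(v(X_i)-\nu(v))$ and $R=n\lambda(U_n(h)-y)-W$. Then

$$\mathbb P(U_n(h)>y)=e^{-nJ_\nu}\,\mathbb E_\nu\big[e^{-W};\,W+R>0\big].\tag{3.13}$$

*The remainder:* We have $R=n\lambda U_n(g)+O(\lambda)$, where

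$$g(x_1,\dots,x_m)=h(x_1,\dots,x_m)-\nu^{\otimes m}h-\frac1{m\lambda}\sum_{i=1}^m\big(v(x_i)-\nu(v)\big).$$

Under $\nu$ this kernel is centered. Its first projection is the centered version of $(\lambda\mathcal Tf_\nu-v)/(m\lambda)$, which is $O(n^{-2})$ in every $L_s$. Its higher projections are those of $h$ and are bounded in every $L_s$. By (3.3), $\|U_k(g)\|_{s,\nu}=O(1/k)$ for $m\le k\le n$. Hence

$$\mathbb P_\nu(|R|>\lambda^{1/2})=O(n^{-a})\quad\text{for every }a.\tag{3.14}$$

We claim also that, for every $K'\ge1$ and all large $n$,

$$\mathbb P_\nu(|R|>p/4)\le e^{-p}\qquad(\log n\le p\le K'p_n).\tag{3.15}$$

By Theorem 2.5 under $\nu$, it suffices to show $\Gamma(g)+\Delta(g)=o(1/(N\lambda))$. We have $\Gamma(g)=O(1/N)$ and $|g-h|=O(\lambda^{-1/2})$. So it remains to show $[V_{Nq}(h)]_{q+\log N}=o(q/\lambda)$ under $\nu$.

For $q\le\log N$, (2.3) bounds this norm by $n^{2/s}\|h\|_{s,\nu}$, which is $o(1/\lambda)$ for large $s$. For $q>\log N$ choose $k$ as in (3.8). Then $\mu(f_\nu^2)=1+O(\lambda^2)$ and $k\lambda^2=O(p_k)$, so the Cauchy–Schwarz inequality gives

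$$\mathbb P_\nu(|V_k(h)|>\delta b_k)\le e^{O(p_k)}\,\mathbb P(|V_k(h)|>\delta b_k)^{1/2}.$$

By $(L_1)$ and (2.3), $[V_{Nq}(h)]_{2q}\le[V_k(h)]_{2q}=o(b_k)$ under $\nu$. Since $b_k=p_k/\varepsilon_k\le q/\varepsilon_n=O(q/\lambda)$, (3.15) follows.

*Evaluation of (3.13):* We split according to the size of $|R|$. Since $|v|\le1$ and $\nu(v^2)=O(\lambda^2)$, we have $\mathbb E_\nu e^{-2W}\le e^{O(p_n)}$. For $K'$ large, (3.15) and the Cauchy–Schwarz inequality show that $\{|R|>K'p_n/4\}$ contributes $O(1/n)$.

On $\{W+R>0\}$ we have $e^{-W}\le e^{|R|}$, and (3.15) gives $\mathbb E_\nu[e^{2|R|};|R|\le K'p_n/4]\le\sqrt n+1$. By (3.14), the event $\{\lambda^{1/2}<|R|\le K'p_n/4\}$ therefore also contributes $O(1/n)$.

Up to $O(1/n)$, the remaining contribution lies between the two numbers $\mathbb E_\nu[e^{-W};W>\pm\lambda^{1/2}]$. The variance of $W$ is $\tau^2\sim n\lambda^2\sim x^2$, and its summands have bounded standardized third absolute moments. By the Berry–Esseen theorem both numbers equal

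$$e^{\tau^2/2}(1-\Phi(\tau))+O(\lambda^{1/2}/x)+O(n^{-1/2})=e^{x^2/2}(1-\Phi(x))(1+o(1)),$$

because the main term is of order $1/x$ and $x=o(\sqrt n)$. Finally, $nJ_\nu=x^2/2-ny^3\Lambda(y)+o(1)$ by (3.12). □

### 3.3. Extension to classes of functions

Let $\mathcal H\subset L_2(\mu^{\otimes m})$ be a countable class of centered symmetric kernels with finite envelope $F=\sup_{h\in\mathcal H}|h|$. As in Eichelsbacher (1998), let $Y_i=(X_{(i-1)m+1},\dots,X_{im})$, let $\xi_i$ be independent signs, and put

$$\mathcal H_\eta=\{f-g:\ f,g\in\mathcal H,\ \|f-g\|_2\le\eta\},\qquad H(n,\eta)=\mathbb E\Big\|\sum_{i\le n/m}\xi_ih(Y_i)\Big\|_{\mathcal H_\eta}.$$

The LDP in $l_\infty(\mathcal H)$ is understood with inner and outer probabilities.

**Theorem 3.16** (Moderate deviations for U-processes). *Assume (1.2), that $\mathcal H$ is totally bounded in $L_2$, and that $\lim_{\eta\to0}\limsup_nH(n,\eta)/b_n=0$. Then $U_n/\varepsilon_n$ satisfies the LDP in $l_\infty(\mathcal H)$ with speed $1/p_n$ and good rate function*

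$$I_{\mathcal H}(z)=\inf\{\tfrac12\|g\|_2^2:\ m\,\mu(h_1g)=z(h)\text{ for all }h\in\mathcal H\}$$

*if and only if $\|V_n\|_{\mathcal H}/b_n$ is negligible.*

*Proof of necessity:* We have $I_{\mathcal H}(z)\ge c\|z\|_{\mathcal H}^2$ for some $c>0$. The derivation of (3.10) with $r=1$ applies in the supremum norm. For $0<a<1$, $K\ge1$ and large $n$, Lemma 2.6(a) then gives
$$[V_n]_{Kp_n}\le[V_{\lceil an\rceil}]_{Kp_n}\le C_1\sqrt{2aK}\,b_n.$$
Let $a\to0$ and use (2.4).

*Proof of sufficiency:* By Lemma 2.6(c), $F$ has all moments. With $M=\varepsilon_n^{-1/2}$, let $h'$ be the centered version of $h1_{\{F\le M\}}$, and let $h''=h-h'$. Apply Theorem 2.5 to the family $h''$ with $p=Kp_n$. By Lemma 3.7(b),

$$\Gamma(h'')\le2\|F1_{\{F>M\}}\|_2=o(\varepsilon_n),\qquad\Delta(h'')\le\Delta(h)+2M/N=o(\varepsilon_n).$$

So $\|U_n(h'')\|_{\mathcal H}/\varepsilon_n$ is negligible.

Let $k=\lfloor n/m\rfloor$ and $Z=\|\sum_{i\le k}h'(Y_i)\|_{\mathcal H_\eta}$. Symmetrization and contraction give $\mathbb EZ\le2H(n,\eta)$. The summands are centered, bounded by $4M$ and of variance at most $\eta^2$. Bousquet's (2002) form of Talagrand's inequality states that

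$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le(k\eta^2+8M\,\mathbb EZ)\,\frac{e^{4Mt}-1-4Mt}{(4M)^2}\qquad(t\ge0).$$

For $4Mt\le1$ this gives $\log\mathbb Ee^{tZ}\le3t\,\mathbb EZ+t^2k\eta^2$. Averaging over permutations (Hoeffding 1963) and Jensen's inequality give $\mathbb E\exp(tk\|U_n(h')\|_{\mathcal H_\eta})\le\mathbb Ee^{tZ}$. With $t=K\varepsilon_n$ we obtain

$$\limsup_n\frac1{p_n}\log\mathbb P\big(\|U_n(h')\|_{\mathcal H_\eta}>\delta\varepsilon_n\big)\le-\frac{K\delta}m+6K\limsup_n\frac{H(n,\eta)}{b_n}+K^2\eta^2.$$

Since $K$ is arbitrary, the left side tends to $-\infty$ as $\eta\to0$. The same then holds with $h$ in place of $h'$.

Let $\phi$ map $\mathcal H$ to a finite $\eta$-net with $\|h-\phi h\|_2\le\eta$, and choose $\mathcal P$ with $\|h-h^{\mathcal P}\|_2\le\eta$ on the net. The process $h\mapsto U_n((\phi h)^{\mathcal P})/\varepsilon_n$ is exponentially equivalent to a linear image of $\zeta_n/\varepsilon_n$. By the last estimate and (3.9), these processes approximate $U_n/\varepsilon_n$ exponentially well as $\eta\to0$. The associated maps converge to $g\mapsto(m\,\mu(h_1g))_{h\in\mathcal H}$ uniformly on balls, and the LDP follows. □

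## 4. Examples

### 4.1. Tail conditions on the kernel

Suppose that $h(X_1,\dots,X_m)/b_n$ is negligible and that $h$ has rank at least $r$. Then $(L_r)$ holds.

To see this, note that $h$ has all moments, and let $h'=h1_{\{|h|\le\delta b_n\}}$, $h''=h-h'$ and $q=Kp_n$ with $K\ge1$. For $j\ge r$, (2.3) and (3.3) give

$$[V_n(h_j')]_q\le CK^{m/2}\delta\,n\varepsilon_n^r,\qquad[V_n(h_j'')]_q\le Ce^q\|h''\|_1=O(n^{-a})\text{ for every }a.$$

We conclude as at the end of the proof of Theorem 3.2. So Ledoux's condition on the kernel is sufficient in every rank. In particular, one finite exponential moment of $|h|$ is sufficient on all scales (1.2).

### 4.2. Kernels of order two

**Corollary 4.1** (Integral test). *Assume (1.2). Let $m=2$, let $h\in L_2$ have rank at least $r\in\{1,2\}$, and put $a_n=n^2\varepsilon_n^r$. The MDP of rank $r$ holds if and only if $h_1(X_0)/b_n$ is negligible and, for every $t>0$,*

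$$\lim_{n\to\infty}\frac1{p_n}\log\mu\Big\{x:\int\cosh\Big(tp_n\min\Big(\frac{|h_2(x,y)|}{a_n},1\Big)\Big)d\mu(y)>1+\varepsilon_n^2\Big\}=-\infty.\tag{4.2}$$

*Proof.* In $V_n(h)=h_1(X_0)+U_n(h_1)+V_n(h_2)$, the first two terms are conditional expectations of the left side, and $[U_n(h_1)]_q\le[h_1(X_0)]_q$. By (2.4) and symmetrization, it remains to show that (4.2) is equivalent to the negligibility of
$$T_n=\sum_{i=1}^nZ_i,\qquad Z_i=\xi_ih_2(X_0,X_i)/a_n.$$

If $x$ lies outside the set in (4.2) and $n$ is large, the exponential Chebyshev inequality gives

$$\mathbb P(|T_n|>\delta\,|\,X_0=x)\le ne^{-tp_n}+2e^{(1-t\delta)p_n}.$$

Since $t$ is arbitrary, (4.2) is sufficient.

Conversely, let $T_n$ be negligible. Fix $t$, put $\delta=\min(1,1/(8t))$, and take $K$ large. By Markov's inequality, $\alpha=\mathbb P(|T_n|>\delta\,|\,X_0=x)\le e^{-Kp_n}$ outside a superexponentially small set of $x$. Condition on such an $x$, and truncate at level $\delta$ as in Lemma 3.4. By (3.5),

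$$\big(\mathbb E\cosh(tp_nZ_1')\big)^n=\mathbb Ee^{tp_nT_n'}\le\sum_{v\ge0}e^{(v+1)p_n/4}(4\alpha)^v\le2e^{p_n/4}.$$

Thus $\mathbb E\cosh(tp_nZ_1')\le1+\varepsilon_n^2/2$ for large $n$. The event $\{|Z_1|>\delta\}$ adds at most $2\alpha e^{tp_n}\le\varepsilon_n^2/2$ to the integral in (4.2). □

### 4.3. Logarithmic singularities

Let $\mu$ be uniform on $[0,1]$ or on the circle $\mathbb R/\mathbb Z$, with the usual distance $d$. Let $h$ be the centered version of $|\log d(x,y)|^\gamma$, where $\gamma\ge1$. On the circle $h_1=0$, and we take $r=2$. On the interval $h_1$ is bounded and nonzero, and we take $r=1$. In both cases $\mu\{y:|h_2(x,y)|>s\}$ is of order $\exp(-s^{1/\gamma})$ as $s\to\infty$, uniformly in $x$.

If $p_n=o(a_n^{1/\gamma})$, then $tp_n\min(s/a_n,1)\le s^{1/\gamma}/2$ for all $s\ge0$ and large $n$. The integral in (4.2) is then $1+O(p_n^2/a_n^2)=1+o(\varepsilon_n^2)$ for every $x$. Otherwise, for large $t$, the set $\{y:|h_2(x,y)|>a_n\}$ makes the integral tend to infinity along a subsequence, uniformly in $x$. Hence, on the scales (1.2), the MDP holds exactly when

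$$b_n^{2\gamma-2}=o(n^\gamma)\ \text{ on the circle},\qquad b_n^{2\gamma-1}=o(n^{\gamma+1})\ \text{ on the interval}.$$

Ledoux's condition on the kernel would require $b_n^{2\gamma-1}=o(n^\gamma)$. For $\gamma=2$ it stops at $b_n=o(n^{2/3})$, while the MDP holds on all scales although $|h|$ has no exponential moment. On the interval, Theorem 3.11 gives normal tails for all scales (1.2) with $b_n=o(n^{2/3})$ if and only if $\gamma\le5$. The condition on the kernel gives this only for $\gamma\le2$.

### 4.4. Two kernels with the same law

On $[0,1]$ let $\tilde h$ be the centered version of $|\log\min(x,y)|^\gamma$. The variables $\min(X_1,X_2)$ and $|X_1-X_2|$ have the same law, so $\tilde h$ has the same law as the kernel of Section 4.3 on the interval. However, $\tilde h_1(x)=|\log x|^\gamma+O(1)$. By Section 4.1 and Corollary 4.1, the MDP for $\tilde h$ holds on a scale (1.2) if and only if $b_n^{2\gamma-1}=o(n^\gamma)$. For $\gamma>1$ this range is strictly smaller than that of Section 4.3. So the law of the kernel determines neither the range of the MDP nor the zones of Cramér's expansion.
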